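# Exact Differentiation of Strongly Regular Semidefinite Representable Problems with Arbitrarily Degenerate Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact generalized derivatives are obtained for strongly regular solutions of $0\in F(p,x)+\partial\varphi(x)$, where $F$ is $C^1$ and $\varphi$ is a parameter-independent convex function with an arbitrary semidefinite representation. No Slater, nondegeneracy or strict complementarity condition is placed on the representation, and its auxiliary variables need not be unique, attained or Lipschitz. The directional derivative is shown to solve a problem of the same kind, with matrix blocks that are no larger. Its representation is obtained by facial reduction, a change of basis and the deletion of terms. Repeating the construction yields lexicographic derivatives, which are proved to be B-subdifferential elements. If the Jacobian of $F$ in $x$ is monotone at the reference point and the data are algebraic, such an element is computed exactly with polynomially many unit-cost arithmetic operations and calls to an oracle for the least-norm point of a spectrahedron. Conversely, one such derivative answers one oracle call.

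*Keywords:* Sensitivity analysis, Lexicographic differentiation, B-subdifferential, Semidefinite programming, Spectrahedral shadows, Second epi-derivatives.

*2020 MSC:* 49J52, 90C22, 90C31

## 1. Introduction

The object of study is the parametric generalized equation

$$0\in F(p,x)+\partial\varphi(x), \tag{1}$$

where $F$ is a $C^1$ mapping from an open subset of $\mathbb R^{n_p}\times\mathbb R^n$ to $\mathbb R^n$, and $\varphi$ is a proper convex function whose epigraph is the closure of

$$S(\mathcal R):=\{y\in\mathbb R^{n+1}:\ \mathcal AX+By=b\ \text{ for some } X\in\mathbb S,\ X\succeq0\}. \tag{2}$$

Here $\mathbb S$ is the space of symmetric block-diagonal matrices with prescribed block orders and total order $N\ge1$, and $\mathcal A$ is linear. The system $\mathcal R=(\mathcal A,B,b)$ is called a *representation* of $\varphi$. Free auxiliary variables can be eliminated, so (2) covers the functions and constraint sets that can be modeled by linear, second-order cone or semidefinite programming [1]. Problem (1) includes the optimality condition for minimizing $f(p,x)+\varphi(x)$, variational inequalities over such sets, and the KKT systems of nonlinear programs (NLPs) and nonlinear semidefinite programs (SDPs).

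A recurring principle in sensitivity analysis is that a solution is differentiated by solving an auxiliary problem. For NLPs this is a linear system under the assumptions of Fiacco and McCormick [2], and a quadratic program (QP) under those of Ralph and Dempe [3]. Stechlinski, Jäschke and Barton [4] observed that, under linear independence and the strong second-order condition, the auxiliary QP can itself be differentiated by a QP. The resulting sequence gives lexicographic derivatives [5, 6], and hence B-subdifferential elements; see also [7]. They proposed extending this scheme to other problem classes, and identified the obstacle: the auxiliary problem must inherit the hypotheses under which it was derived.

For conic constraints, even the first auxiliary problem has been available only under regularity assumptions. The theory in [8, 9] uses a constraint qualification and second-order conditions in all variables, including the auxiliary ones. The formulas in [10] require metric subregularity and concern constraint systems from which no variables are projected out. Generalized Jacobians are known for the projection onto the semidefinite cone [11, 12], but projections onto its slices can be much less regular [13]. Methods for differentiating cone programs [14–16] are justified at regular primal-dual solutions. In the remaining cases, semialgebraic geometry gives the existence of directional derivatives [17], but no tractable problem that they solve.

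The basic hypothesis of this article concerns (1) and does not involve the representation. Let $x^0$ solve (1) at $p^0$, and put

$$v^0:=-F(p^0,x^0),\qquad M:=J_xF(p^0,x^0),\qquad Q:=J_pF(p^0,x^0).$$

The solution is *strongly regular* if there are open balls $\mathcal U,\mathcal V$ about $0$ such that, for each $w\in\mathcal U$, the inclusion

$$w\in Mh+\partial\varphi(x^0+h)-v^0 \tag{3}$$

has exactly one solution $h=\sigma(w)$ in $\mathcal V$, and $\sigma$ is Lipschitz. This holds for every $\varphi$ if $M+M^{\mathrm T}\succ0$. In particular, it holds when $F=\nabla_xf$ for a $C^2$ function $f$ that is strongly convex in $x$. The following result is due to Robinson [18]; see also [19, Section 2B].

**Theorem 1.1.** *If $x^0$ is a strongly regular solution of (1) at $p^0$, then for $p$ near $p^0$ there is exactly one solution $\tilde x(p)$ near $x^0$, and $\tilde x$ is Lipschitz near $p^0$.*

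**Example 1.2.** Let $H(m):=(m_{i+j})_{0\le i,j\le3}$, and take the moment problem

$$\min_{x,m}\ \tfrac12(x-p)^2+m_6\quad\text{s.t.}\quad H(m)\succeq0,\quad m_0=1,\quad x\le m_3+m_4. \tag{4}$$

Minimizing over $m$ gives (1) with $F(p,x)=x-p$. Slater's condition holds, and at $p^0=0$ the unique solution is $x=0$, $m=(1,0,\dots,0)$. Feasible points with $m_2=O(t)$ and $m_6=O(t^2)$ satisfy $m_3+m_4=o(t)$, because $m_4^2\le m_2m_6$ and $m_3^2\le m_2m_4$. An auxiliary problem based on first-order variations of all the variables therefore predicts $\tilde x'(0;1)=0$. The true value is $1/3$ (Example 3.3), and the relevant scale of $m_k$ is $t^{k/3}$.

This article shows that all such behavior is captured by assigning rational exponents to a fixed basis and deleting the terms of higher order. Three results are proved.

1. Every second epi-derivative of $\varphi$ is represented by such a truncation of a facially reduced representation of $\varphi$ (Theorem 3.1).
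2. At any strongly regular solution, the sequence of truncated problems gives the lexicographic derivatives of $\tilde x$. These are B-subdifferential elements, although $\tilde x$ is not assumed piecewise differentiable (Theorem 3.2).
3. If also $M+M^{\mathrm T}\succeq0$ and the data are algebraic, the whole sequence is constructed and solved with polynomially many unit-cost arithmetic operations and exact solves of SDPs of polynomial size. A converse reduction holds, so in this model differentiating and solving are polynomially equivalent (Theorem 3.5).

Several ingredients are borrowed. The link between second epi-derivatives and derivatives of subdifferential mappings is due to Rockafellar [20]. That limits should not increase the size of a semidefinite representation is suggested by the lower semicontinuity of positive semidefinite rank [21, Theorem 2.12], whose proof by compactness does not construct the limit. Facial reduction originates in [22], and truncation is the passage to initial forms used in tropical geometry [23]. Rates along determinant-maximizing paths are studied in [24], and by quantifier elimination in [25]. A fixed basis with exponents has an analogue in Schulz's normal form for convex functions of finite type [26]. Stratifications are applied to generalized gradients in [27], and doubly exponential numbers replace non-Archimedean ones in [28].

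## 2. Background: Generalized Derivatives and Representations

The *B-subdifferential* $\partial_{\mathrm B}g(p^0)$ of a locally Lipschitz mapping $g$ is the set of limits of Jacobians $Jg(p_k)$ at points of differentiability $p_k\to p^0$. It is compact, and its convex hull is Clarke's generalized Jacobian. For $P=[p_{(1)}\ \cdots\ p_{(k)}]$, put

$$g^{(0)}:=g'(p^0;\cdot),\qquad g^{(j)}:=[g^{(j-1)}]'(p_{(j)};\cdot),\quad j=1,\dots,k.$$

If these mappings exist for every $P$, then $g$ is *L-smooth* at $p^0$, and its *LD-derivative* is

$$g'(p^0;P):=[g^{(0)}(p_{(1)})\ \cdots\ g^{(k-1)}(p_{(k)})].$$

For square nonsingular $P$, the mapping $g^{(k)}$ is linear. Its matrix is the *L-derivative* $J_{\mathrm L}g(p^0;P)$, which equals $g'(p^0;P)P^{-1}$ [5, 6].

For $v\in\partial\varphi(x)$ and $t>0$, let

$$\varphi_t(z):=t^{-2}\big(\varphi(x+tz)-\varphi(x)-t\,v^{\mathrm T}z\big).$$

If the epigraphs of $\varphi_t$ converge as $t\downarrow0$ in the sense of Painlevé and Kuratowski, the limit is the epigraph of $\frac12\mathrm d^2\varphi(x|v)$, one half of the *second epi-derivative*. This function is closed, convex and nonnegative, and it vanishes at $0$. By Attouch's theorem [29, Theorem 12.35], the graphs of $\partial\varphi_t$ then converge to the graph of its subdifferential.

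Three facts from semialgebraic geometry are needed. Throughout, $\operatorname{poly}(\nu)$ denotes a quantity bounded by a universal polynomial in $\nu$.

- **(S1)** As $t\downarrow0$, a bounded semialgebraic function converges, and a positive one is asymptotic to $ct^\alpha$ for some $c>0$ and $\alpha\in\mathbb Q$ [30].
- **(S2)** Given finitely many semialgebraic subsets of $\mathbb R\times\mathbb R^m$, there is a compatible finite partition into $C^1$ manifolds (strata), on each of which the first coordinate $t$ has constant rank, with the following *Thom property* [31]. Let $T_\zeta$ be the tangent space at $\zeta$ to the level set of $t$ in the stratum of $\zeta$. If points $\zeta_k$ of one stratum converge to $\zeta$ and $T_{\zeta_k}\to T$, then $T_\zeta\subset T$.
- **(S3)** Suppose that a first-order formula with integer coefficients has two quantifier blocks, and that its numbers of variables and polynomials, degrees and coefficient bit lengths are $\operatorname{poly}(\nu)$. Then it is equivalent to a quantifier-free formula whose degrees and coefficient bit lengths are at most $2^{\operatorname{poly}(\nu)}$ [30, Theorem 14.16].

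The *size* of a finite list $\gamma$ of real algebraic numbers is

$$\log_2\Big([\mathbb Q(\gamma):\mathbb Q]\,\big(2+\max_i\operatorname{ht}\gamma_i\big)\Big),$$

where $\operatorname{ht}$ is the absolute logarithmic Weil height. Rational data of bit length $\beta$ have size at most $\log_2(2+\beta)$. The following estimates are standard [32, Chapter 3].

- **(H1)** If an integer polynomial $q$ has degree at most $D$ and its coefficients have absolute sum at most $K\ge1$, then $\operatorname{ht}q(\gamma)\le\log K+D\sum_i\operatorname{ht}\gamma_i$. Also $\operatorname{ht}(1/c)=\operatorname{ht}c$.
- **(H2)** A root of a nonzero polynomial with algebraic coefficients $c_i$ has height at most $\log2+\sum_i\operatorname{ht}c_i$.
- **(H3)** If $c\ne0$, then $|\log|c||\le[\mathbb Q(c):\mathbb Q]\operatorname{ht}c$.

Finally, a system $(\mathcal A,B,b)$ is called *regular* if it has a solution $(y,X)$ with $X\succ0$, and $\mathcal AR=0$, $R\succeq0$ imply $R=0$. Regularity can always be arranged by facial reduction.

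**Lemma 2.1.** *Any representation of $\varphi$ can be converted into a regular one whose blocks are no larger. If $\mathcal R$ is regular, then $S(\mathcal R)$ is closed.*

*Proof.* By convexity, some feasible $X$ has a range containing the ranges of all feasible $X$. Let the columns of $U$ be a basis of this range, chosen block by block. Substituting $X=UX'U^{\mathrm T}$ gives a strictly feasible system with the same set (2).

Suppose next that $\mathcal AR=0$ with $0\ne R\succeq0$. After a block-diagonal congruence, $R$ is diagonal. Let $\mathcal I:=\{i:R_{ii}=0\}$. Relax $X\succeq0$ to $X_{\mathcal I\mathcal I}\succeq0$, and eliminate the other entries of $X$, which are now free. The relaxed system is strictly feasible, so points with $X_{\mathcal I\mathcal I}\succ0$ are dense in its feasible set. At such a point, $X+sR\succ0$ for large $s$. Thus the closure of (2) is unchanged, while the order decreases. At most $N$ repetitions give a regular system. If no block remains, keep one scalar block with the equation $X=1$.

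If $\mathcal R$ is regular, $(y_k,X_k)$ are feasible and $y_k$ converges, then $X_k$ is bounded. Otherwise $X_k/\|X_k\|$ would have a cluster point $R\succeq0$ with $\mathcal AR=0$ and $\|R\|=1$. Closedness follows. □

## 3. Main Results

Let $\mathcal R$ be a regular representation of $\varphi$, and let $v\in\partial\varphi(x)$. Substituting $(x+z,\ \varphi(x)+v^{\mathrm T}z+r)$ for $y$ gives a regular system in the new variable $y=(z,r)$. It is said to be *centered* at $(x,v)$, and is again written $\mathcal R=(\mathcal A,B,b)$. With $\omega:=(1,\dots,1,2)$,

$$0\in S(\mathcal R),\qquad \operatorname{epi}\varphi_t=\{y:(t^{\omega_i}y_i)_i\in S(\mathcal R)\}. \tag{5}$$

Given a nonsingular block-diagonal matrix $U=[u_1\ \cdots\ u_N]$ and $a\in\mathbb R^N$, the *truncation* $\mathcal R[U,a]$ is formed as follows. In the homogeneous equations

$$\mathcal A(UXU^{\mathrm T})+By-\tau b=0, \tag{6}$$

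give $\tau$ the weight $0$, give $y_i$ the weight $\omega_i$, and give $X_{ij}$ the weight $a_i+a_j$. Order the unknowns by nondecreasing weight and bring (6) to row echelon form. In each nonzero row, delete all terms whose weight exceeds that of the pivot. Then set $\tau=1$.

**Theorem 3.1.** *Let $\mathcal R$ be a regular representation of $\varphi$, centered at $(x,v)$ with $v\in\partial\varphi(x)$.*

*(a) There is a pair $(U,a)$ for which $\mathcal R[U,a]$ is regular, and for which each $a_i$ is a rational number in $[0,1]$ with denominator at most $3^N$.*

*(b) The second epi-derivative exists, and $S(\mathcal R[U,a])=\operatorname{epi}\frac12\mathrm d^2\varphi(x|v)$ for every pair $(U,a)$ such that $\mathcal R[U,a]$ is regular.*

*Proof.* Write $D_t:=\operatorname{diag}(t^{a_1},\dots,t^{a_N})$.

*Step 1: the limit of the equations.* Let $\mathcal L$ be the solution space of (6) in $\xi=(\tau,y,X)$, and let $\mathcal L_0$ be that of the truncated homogeneous equations. Let $\Delta_t$ multiply each coordinate by $t$ raised to its weight, and put $\mathcal L_t:=\Delta_t^{-1}\mathcal L$. Equations for $\mathcal L_t$ are obtained by substituting $\Delta_t\xi$ in the echelon form and dividing each row by the power of $t$ at its pivot. They converge to the truncated equations, which have full row rank because the pivots survive. Hence $\mathcal L_t\to\mathcal L_0$ as $t\downarrow0$, in the sense that the orthogonal projectors converge.

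Take an echelon basis of $\mathcal L$ for the opposite order of the coordinates. The highest-weight parts of its vectors are linearly independent. If a basis vector $\xi$ has highest weight $e$, then $t^e\Delta_t^{-1}\xi\in\mathcal L_t$ converges to its highest-weight part. These parts therefore form a basis of $\mathcal L_0$. Grouping them by weight gives the following lifting property.

**(L)** For each $\hat\xi\in\mathcal L_0$ and each weight $e$, there is $\xi_e\in\mathcal L$ that agrees with $\hat\xi$ in the coordinates of weight $e$ and vanishes in those of greater weight.

*Step 2: a path of centers.* For $t>0$, let

$$Z_t:=\{X\succeq0:\ \mathcal AX+By=b\text{ for some }y\text{ with }|y_i|\le t^{\omega_i}\text{ for all }i\}.$$

These sets are convex and nondecreasing in $t$, and they are compact by regularity. Fix a feasible point $(0,X^0)$. Mixing it with a strictly feasible point shows that $Z_t$ contains a positive definite matrix. Moreover,

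$$(1-s^2)X^0+s^2Z_t\subset Z_{st},\qquad 0<s\le1. \tag{7}$$

Let $C(t)$ be the unique maximizer of the determinant on $Z_t$. It is semialgebraic. It is also continuous, since $t\mapsto Z_t$ has a closed graph, is locally bounded, and is inner semicontinuous by (7) and monotonicity. Optimality gives $\operatorname{tr}(C(t)^{-1}X)\le N$ on $Z_t$. Together with (7), this yields

$$X\preceq N\,C(t)\quad(X\in Z_t),\qquad \frac{s^2}{N}\,C(t)\preceq C(st)\preceq N\,C(t)\quad(0<s\le1). \tag{8}$$

*Step 3: a criterion for regularity.* It is claimed that $\mathcal R[U,a]$ is regular if and only if, for some $c\ge1$ and all small $t>0$,

$$c^{-1}\,UD_t^2U^{\mathrm T}\preceq C(t)\preceq c\,UD_t^2U^{\mathrm T}. \tag{9}$$

Determinant maximization commutes with congruence, so assume $U=I$. For $t\ge0$, put

$$\Lambda_t:=\{(y,X):(1,y,X)\in\mathcal L_t,\ X\succeq0\}.$$

For $t>0$, the projection of $\Lambda_t$ to $y$ is $\operatorname{epi}\varphi_t$, by (5). The set

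$$\hat Z_t:=D_t^{-1}Z_tD_t^{-1}=\{X:(y,X)\in\Lambda_t\text{ for some }\|y\|_\infty\le1\}$$

has the determinant maximizer $\hat C(t):=D_t^{-1}C(t)D_t^{-1}$. By Step 1, cluster points of $\Lambda_t$ as $t\downarrow0$ lie in $\Lambda_0$. Conversely, each $(y,X)\in\Lambda_0$ with $X\succ0$ is a limit of points of $\Lambda_t$: project $(1,y,X)$ onto $\mathcal L_t$ and divide by the first coordinate.

Suppose that $\mathcal R[U,a]$ is regular. Strictly feasible points are then dense in $\Lambda_0$, so $\Lambda_t\to\Lambda_0$. There is a constant $c'$ such that $\|X\|\le c'(1+\|y\|)$ on $\Lambda_t$ for small $t$. Otherwise, normalization would produce $(0,0,R)\in\mathcal L_0$ with $0\ne R\succeq0$. Consequently the projections also converge, that is, $\operatorname{epi}\varphi_t\to S(\mathcal R[U,a])$. This proves (b) once (a) is known. It also shows that the sets $\hat Z_t$ are uniformly bounded for small $t$.

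If instead (9) holds, the sets $\hat Z_t$ are uniformly bounded by (8), and a cluster point of $\hat C(t)$ provides a strictly feasible point of $\Lambda_0$.

Under either hypothesis, then, $\Lambda_0$ contains a strictly feasible point and a cluster point of $(0,D_t^{-1}X^0D_t^{-1})$. Mixing the two gives $(y^*,X^*)\in\Lambda_0$ with $X^*\succ0$ and $\|y^*\|_\infty<1$. Whenever $(0,0,R)\in\mathcal L_0$ with $R\succeq0$, each matrix $X^*+sR$ with $s\ge0$ is a limit of elements of $\hat Z_t$. Uniform boundedness forces $R=0$, which gives regularity. The case $s=0$ shows that $\det\hat C(t)$ is bounded away from zero. Since $\hat C(t)$ is bounded, this gives (9). The claim is proved.

*Step 4: a fixed basis satisfying (9).* It suffices to treat each block separately. By (S1), for each vector $w\ne0$ the function $(w^{\mathrm T}C(t)w)^{1/2}$ is asymptotic to a positive multiple of a power $t^{\alpha(w)}$. By (8), $\alpha(w)\in[0,1]$. The triangle inequality shows that the sets $\{0\}\cup\{w:\alpha(w)\ge\theta\}$ are nested subspaces. Choose a basis $V=[w_1\ w_2\ \cdots]$ containing a basis of each of them, and set $a_i:=\alpha(w_i)$.

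The matrices $G(t):=D_t^{-1}V^{\mathrm T}C(t)VD_t^{-1}$ are positive definite with bounded diagonals. By (S1), they converge to some $G\succeq0$. A nontrivial combination $w$ of the $w_i$ with $a_i=\theta$ has $\alpha(w)=\theta$. Hence the principal submatrix of $G$ indexed by $\{i:a_i=\theta\}$ is positive definite.

The last inequality in (8) reads $D_sG(st)D_s\preceq N\,G(t)$. Taking $s=1/2$ and letting $t\downarrow0$ gives

$$D_{1/2}\,G\,D_{1/2}\preceq N\,G.$$

Thus $\ker G$ is invariant under $D_{1/2}$. If it were nonzero, it would contain an eigenvector of $D_{1/2}$. Such a vector is supported on a single set $\{i:a_i=\theta\}$, which is a contradiction. So $G\succ0$, and (9) holds with $U=V^{-\mathrm T}$.

*Step 5: the denominators.* Fix this $U$. At most one vector $a$ satisfies (9), whereas $\mathcal R[U,a]$ depends on $a$ only through the ordering of the weights, including ties. The ties must therefore determine $a$. Otherwise a nearby vector would induce the same ordering, and would satisfy (9) by Step 3.

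Each tie involving $a$ has the form $a_i+a_j=a_k+a_l$, or $a_i+a_j=e$ with $e\in\{0,1,2\}$. So $a$ solves a nonsingular $N\times N$ integer system whose rows have Euclidean norm at most $\sqrt8<3$. Cramer's rule and Hadamard's inequality complete the proof of (a). □

Truncation preserves the block orders, and the truncated system is again regular. The construction can therefore be repeated. Given $P=[p_{(1)}\ \cdots\ p_{(k)}]$, start from $\psi_{(1)}:=\frac12\mathrm d^2\varphi(x^0|v^0)$. Let $z_{(j)}(d)$ denote the solution of

$$GE_{(j)}(d):\qquad 0\in Qd+Mz+\partial\psi_{(j)}(z), \tag{10}$$

and put

$$\psi_{(j+1)}:=\tfrac12\mathrm d^2\psi_{(j)}\big(z_{(j)}(p_{(j)})\,\big|\,{-Qp_{(j)}}-Mz_{(j)}(p_{(j)})\big).$$

If $M$ is symmetric and positive semidefinite, then (10) says that $z$ minimizes $\frac12z^{\mathrm T}Mz+z^{\mathrm T}Qd+\psi_{(j)}(z)$.

**Theorem 3.2.** *Let $x^0$ be a strongly regular solution of (1) at $p^0$, and let $P\in\mathbb R^{n_p\times k}$. For $j=1,\dots,k+1$, the function $\psi_{(j)}$ has a regular representation whose blocks are no larger than those of the given representation of $\varphi$, and $GE_{(j)}(d)$ has exactly one solution for every $d$. The mapping $\tilde x$ is L-smooth at $p^0$, with*

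$$\tilde x'(p^0;P)=\big[z_{(1)}(p_{(1)})\ \cdots\ z_{(k)}(p_{(k)})\big].$$

*If $P$ is square and nonsingular, then $J_{\mathrm L}\tilde x(p^0;P)\in\partial_{\mathrm B}\tilde x(p^0)$.*

*Proof.* *Step 1: one derivative.* Let $\kappa$ be a Lipschitz constant for the mapping $\sigma$ defined by (3), and put $\sigma_t(w):=\sigma(tw)/t$. Since

$$\partial\varphi_t(z)=t^{-1}\big(\partial\varphi(x^0+tz)-v^0\big),$$

the graphs of $\sigma_t$ and $(M+\partial\varphi_t)^{-1}$ agree on any given bounded set for small $t$. By Theorem 3.1 and Attouch's theorem, they converge to the graph of $\sigma_0:=(M+\partial\psi_{(1)})^{-1}$. The $\sigma_t$ are $\kappa$-Lipschitz and vanish at $0$. Therefore $\sigma_0$ is single-valued, everywhere defined and $\kappa$-Lipschitz, and $\sigma_t\to\sigma_0$ locally uniformly.

For $p$ near $p^0$, one has $\tilde x(p)-x^0=\sigma(w(p))$, where

$$w(p):=M(\tilde x(p)-x^0)+F(p^0,x^0)-F(p,\tilde x(p)).$$

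By Theorem 1.1, $w(p^0+td)=-tQd+o(t)$. Hence

$$\tilde x'(p^0;d)=\sigma_0(-Qd)=z_{(1)}(d).$$

*Step 2: convergence of Jacobians.* Fix a sequence $t_l\downarrow0$. It will be shown that

$$J\tilde x(p^0+t_ld)\to Jz_{(1)}(d)\quad\text{for almost every }d. \tag{11}$$

Apply (S2) to the hyperplane $\{t=0\}$ and the semialgebraic set

$$\mathcal G:=\{(t,w,\sigma_t(w)):t\ge0,\ tw\in\mathcal U\}.$$

For $\zeta\in\mathcal G$, every $(0,w',z')\in T_\zeta$ is tangent to a curve in the graph of a single $\sigma_t$, so

$$\|z'\|\le\kappa\|w'\|. \tag{12}$$

The locally Lipschitz mappings

$$\zeta_l(d):=\Big(t_l,\ \frac{w(p^0+t_ld)}{t_l},\ \frac{\tilde x(p^0+t_ld)-x^0}{t_l}\Big),\qquad \zeta_\infty(d):=\big(0,-Qd,z_{(1)}(d)\big)$$

take values in $\mathcal G$, and $\zeta_l(d)\to\zeta_\infty(d)$. For each $l\le\infty$, almost every $d$ in the domain of $\zeta_l$ is both a point of differentiability and a density point of the preimage of the stratum containing $\zeta_l(d)$. At such a point, the range of $J\zeta_l(d)$ lies in $T_{\zeta_l(d)}$. Fix $d$ outside the countably many exceptional null sets.

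The matrices $J_l:=J\tilde x(p^0+t_ld)$ are bounded. Thus

$$Jw(p^0+t_ld)=(M-J_xF)J_l-J_pF\to-Q,$$

where the derivatives of $F$ are evaluated at $(p^0+t_ld,\tilde x(p^0+t_ld))$. Any subsequence has a further subsequence along which the $\zeta_l(d)$ lie in one stratum, $J_l\to\bar J$ and $T_{\zeta_l(d)}\to T$. For each $h$, the subspace $T$ contains $(0,-Qh,\bar Jh)$. By the Thom property, it also contains $(0,-Qh,Jz_{(1)}(d)h)$. Inequality (12) passes to $T$, and applying it to the difference of these two vectors gives $\bar Jh=Jz_{(1)}(d)h$. This proves (11).

*Step 3: induction.* The problem $GE_{(1)}$ is an instance of (1) with parameter $d$, by Lemma 2.1 and Theorem 3.1. Each of its solutions is strongly regular, because $\sigma_0$ is Lipschitz. Steps 1 and 2 thus apply to it at $d=p_{(1)}$, and inductively to $GE_{(j)}$ at $p_{(j)}$. This gives the representations, the unique solvability, and the identities $z_{(j+1)}=z_{(j)}'(p_{(j)};\cdot)$. Hence $\tilde x^{(j)}=z_{(j+1)}$, which proves L-smoothness and the formula for the LD-derivative.

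By (11), $Jz_{(1)}(d)\in\partial_{\mathrm B}\tilde x(p^0)$ for almost every $d$. Suppose that the same holds for $z_{(j)}$. For almost every $d$, all the points $p_{(j)}+t_ld$ avoid the exceptional null set, and (11) for $GE_{(j)}$ gives

$$Jz_{(j)}(p_{(j)}+t_ld)\to Jz_{(j+1)}(d).$$

As $\partial_{\mathrm B}\tilde x(p^0)$ is closed, the property holds for $z_{(j+1)}$. For nonsingular $P$, the mapping $z_{(k+1)}$ is linear with matrix $J_{\mathrm L}\tilde x(p^0;P)$, and the last assertion follows. □

**Example 3.3.** In Example 1.2, a regular representation centered at $(0,0)$ has $X=\operatorname{diag}(H(m),s_1,s_2)$. It consists of the Hankel equations together with

$$m_0=1,\qquad z+s_1=m_3+m_4,\qquad r=m_6+s_2.$$

Take $U=I$ and $a=(0,\frac13,\frac23,1,\frac12,1)$, so that $m_k$ has weight $k/3$. Truncation deletes $m_4$ from the second equation and changes nothing else. The result is strictly feasible, as Gaussian moments show. With $m_0=z=r=0$, it forces a positive semidefinite $X$ to vanish. So it is regular, and

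$$\psi_{(1)}(z)=\min\{m_6:H(m)\succeq0,\ m_0=1,\ m_3\ge z\}=\max(z,0)^2.$$

The last equality holds because $m_6\ge m_3^2$, with equality for point masses. Consequently $\tilde x'(0;d)$ equals $d/3$ for $d\ge0$ and $d$ for $d\le0$. The choices $P=1$ and $P=-1$ give the B-subdifferential elements $1/3$ and $1$.

It remains to find $(U,a)$ from the data. The model of computation allows exact real arithmetic and comparisons at unit cost, together with the following *oracle*: given linear equations and linear matrix inequalities, it reports infeasibility or returns the solution of least Euclidean norm.

Two calls test whether a system is regular. The first asks for $\tau\ge1$ and $X\succeq I$ with $\mathcal AX+By=\tau b$. The second asks for $R\succeq0$ with $\mathcal AR=0$ and $\operatorname{tr}R=1$. Three further feasibility problems will be used.

The first solves (10). Let $\mathcal R$ be a regular representation of a function $\psi$. Then $v\in\partial\psi(z)$ and $r=\psi(z)$ hold exactly when $(z,r)$ minimizes $r-v^{\mathrm T}z$ over $S(\mathcal R)$. By strong duality under strict feasibility [1], this is equivalent to the existence of $X$ and $\mu$ with

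$$\begin{gathered}\mathcal AX+B(z,r)=b,\qquad X\succeq0,\qquad\mathcal A^*\mu\succeq0,\\ B^{\mathrm T}\mu=(v,-1),\qquad r-v^{\mathrm T}z+b^{\mathrm T}\mu\le0.\end{gathered} \tag{13}$$

For given $z$ and $v\in\partial\psi(z)$, one call therefore yields $\psi(z)$. If $v=-Qd-Mz$ is substituted and $M_s:=\frac12(M+M^{\mathrm T})\succeq0$, one call solves (10). Indeed, the only nonlinear constraint then has the form $z^{\mathrm T}M_sz\le\rho$ with $\rho$ affine, which is equivalent to

$$\begin{bmatrix}M_s&M_sz\\z^{\mathrm T}M_s&\rho\end{bmatrix}\succeq0.$$

The second problem computes $C(t)$ for a centered system:

$$X\in Z_t,\qquad\begin{bmatrix}X&I\\I&\mathcal A^*\mu\end{bmatrix}\succeq0,\qquad b^{\mathrm T}\mu+\sum_it^{\omega_i}|(B^{\mathrm T}\mu)_i|\le N. \tag{14}$$

Any solution satisfies $\operatorname{tr}(X^{-1}X')\le\langle\mathcal A^*\mu,X'\rangle\le N$ for all $X'\in Z_t$, so $X=C(t)$. Conversely, the constraints defining $Z_t$ are polyhedral near $C(t)\succ0$. The KKT conditions for maximizing $\log\det X$ then give a vector $\mu$ with $\mathcal A^*\mu=C(t)^{-1}$ for which the last inequality is an equality.

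The eigenvalues of $C(t)$ will reveal the exponents, but at a fixed $t$ its eigenvectors only approximate a suitable basis. The third problem recovers such a basis exactly. Fix a pair $(U,a)$ from Theorem 3.1(a), and put

$$W_\theta:=\operatorname{span}\{u_i:a_i\le\theta\}.$$

Only these subspaces matter. Suppose that $(U',a')$ gives the same ones. Each $u_i'$ is then a combination of vectors $u_j$ with $a_j\le a_i'$, and conversely. Hence $\sum_it^{2a_i'}u_i'u_i'^{\mathrm T}$ and $\sum_it^{2a_i}u_iu_i^{\mathrm T}$ bound each other up to constants for $t\le1$, and $(U',a')$ also satisfies (9).

The subspaces are found by searching for a feasible curve. A dense expansion in powers of $t^{1/q}$ would be too large, since $q$ can be exponential in $N$: the constraints $r\ge w_1^2$, $w_1\ge w_2^2,\dots$ allow $w_i$ to be of order $t^{2^{1-i}}$. However, polynomially many powers suffice, both for the curve and for a certificate of its feasibility.

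Let $E\subset[0,1]$ be finite with $0,1\in E$. Put $E_2:=E+E$ and $E_3:=(E_2-E)\cap[0,\infty)$, so that $E\subset E_2\subset E_3$. The unknowns are:

- triples $(\tau_e,y_e,X_e)\in\mathbb R\times\mathbb R^{n+1}\times\mathbb S$, for $e\in E_2$;
- matrices $Y_\theta\succeq0$ in $\mathbb S$, for $\theta\in E$;
- a matrix $\Gamma=(\Gamma_{\alpha\beta})_{\alpha,\beta\in E_3}\succeq0$ with blocks of order $N$;
- matrices $\Xi_{\alpha\beta}\succeq0$ of order $N$, for $\alpha<\beta$ in $E_3$.

The constraints are

$$\begin{gathered}\mathcal AX_e+By_e=\tau_eb,\qquad\tau_0\ge1,\qquad y_{e,i}=0\ \text{ if }e<\omega_i,\\ \sum_et^eX_e=\sum_\theta t^{2\theta}Y_\theta+\sum_{\alpha,\beta}t^{\alpha+\beta}\Gamma_{\alpha\beta}+\sum_{\alpha<\beta}(t^{2\alpha}-t^{2\beta})\,\Xi_{\alpha\beta},\end{gathered} \tag{15}$$

where the last identity is imposed by equating the coefficients of equal powers of $t$. This is a semidefinite feasibility problem in which neither $t$ nor $U$ occurs as data.

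**Lemma 3.4.** *Every solution of (15) satisfies $\operatorname{range}Y_\theta\subset W_\theta$ for all $\theta\in E$. If $E$ contains every $a_i$, then some solution satisfies $\operatorname{range}Y_\theta=\operatorname{span}\{u_i:a_i=\theta\}$ for all $\theta\in E$.*

*Proof.* Given a solution, put $(\tau(t),y(t),X(t)):=\sum_et^e(\tau_e,y_e,X_e)$. Then $\tau(t)\to\tau_0\ge1$ and $y_i(t)=O(t^{\omega_i})$ as $t\downarrow0$. Also $X(t)\succeq t^{2\theta}Y_\theta\succeq0$ for $0<t\le1$. So there is a constant $c$ with $X(t)/\tau(t)\in Z_{ct}$ for small $t$, and (8) gives

$$t^{2\theta}Y_\theta\preceq2\tau_0N\,C(ct).$$

If $w\perp W_\theta$, then $w^{\mathrm T}C(ct)w=o(t^{2\theta})$ by (9). Hence $Y_\theta w=0$, which proves the first assertion.

Now let $E$ contain every $a_i$, so that all weights lie in $E_2$. Apply (L) to a point $(1,\hat y,\hat X)\in\mathcal L_0$ with $\hat X\succ0$, take $\xi_e=0$ for the other $e\in E_2$, and undo the congruence in (6). This gives triples satisfying the first line of (15), with

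$$\sum_et^eX_e=UD_t\hat XD_tU^{\mathrm T}+\sum_{i\le j}\ \sum_{e>a_i+a_j}c_{ije}\,t^e\,(u_iu_j^{\mathrm T}+u_ju_i^{\mathrm T})$$

for certain numbers $c_{ije}$. For $\delta>0$, multiply the triple indexed by $e$ by $\delta^e$, and multiply $u_i$ by $\delta^{a_i}$. The first line of (15) and the displayed identity persist, with $c_{ije}$ multiplied by $\delta^{e-a_i-a_j}$. Taking $\delta$ small, it may be assumed that

$$\hat X\succeq\Big(\varepsilon+2\sum|c_{ije}|\Big)I\quad\text{for some }\varepsilon>0.$$

For each term of the double sum, let $\beta:=e-a_i$. Then $\beta\in E_3$ and $\beta>a_j$, and

$$\begin{aligned}\pm t^e(u_iu_j^{\mathrm T}+u_ju_i^{\mathrm T})={}&(t^{a_i}u_i\pm t^\beta u_j)(t^{a_i}u_i\pm t^\beta u_j)^{\mathrm T}+(t^{2a_j}-t^{2\beta})u_ju_j^{\mathrm T}\\&-t^{2a_i}u_iu_i^{\mathrm T}-t^{2a_j}u_ju_j^{\mathrm T}.\end{aligned}$$

Use the sign of $c_{ije}$, multiply by $|c_{ije}|$, and sum. The first terms on the right contribute positive semidefinite matrices to $\Gamma$, and the second terms do so to the $\Xi_{\alpha\beta}$. The remaining terms add up to $-UD_tKD_tU^{\mathrm T}$, where $K$ is diagonal and $K\preceq2\sum|c_{ije}|\,I$.

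Thus $\hat X-K-\varepsilon I\succeq0$. The matrix $UD_t(\hat X-K-\varepsilon I)D_tU^{\mathrm T}$ is therefore a sum of outer products of vectors of the form $\sum_it^{a_i}\eta_iu_i$, and it too can be absorbed in $\Gamma$. What is left is $\sum_\theta t^{2\theta}Y_\theta$ with $Y_\theta:=\varepsilon\sum_{a_i=\theta}u_iu_i^{\mathrm T}$. □

Algorithm 1 guesses the exponents, recovers a basis from (15), and certifies the result by the regularity test. The orthogonal projector onto $W^\perp$ is denoted by $\Pi_{W^\perp}$.

---

**Algorithm 1** Exact L-derivative of the solution mapping

**Require:** a representation $\mathcal R$ of $\varphi$; $x^0$, $v^0$, $M$, $Q$; nonsingular $P\in\mathbb R^{n_p\times n_p}$.

1. Make $\mathcal R$ regular by Lemma 2.1. Set $(x,v)\leftarrow(x^0,v^0)$, and obtain the function value at $x$ from (13).
2. **for** $j=1,\dots,n_p$ **do**
3. &emsp;Center $\mathcal R$ at $(x,v)$.
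4. &emsp;**for** $\ell=0,1,2,\dots$ **do**
5. &emsp;&emsp;Compute $C(t)$ from (14), with $t=2^{-2^\ell}$.
6. &emsp;&emsp;For each eigenvalue $\lambda_i$ of $C(t)$, find the largest integer $k_i\in[0,2^{\ell+1}]$ with $\lambda_i\le2^{-k_i}$. Take $k_i=0$ if there is none.
7. &emsp;&emsp;Let $E$ consist of $0$, $1$ and, for each $i$, a fraction in $[0,1]$ with denominator at most $3^N$ nearest to $k_i/2^{\ell+1}$. Set $W\leftarrow\{0\}$.
8. &emsp;&emsp;For each $\theta\in E$ in increasing order: while (15) has a solution with $\langle\Pi_{W^\perp},Y_\theta\rangle\ge1$, record a column of $Y_\theta$ outside $W$, give it the exponent $\theta$, and enlarge $W$ by its span.
9. &emsp;&emsp;If $W=\mathbb R^N$, arrange this round's columns and exponents by blocks as $(U,a)$. If $\mathcal R[U,a]$ is then regular, set $\mathcal R\leftarrow\mathcal R[U,a]$ and leave the loop over $\ell$.
10. &emsp;**end for**
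11. &emsp;Solve (13) for $(z,r)$ with $v=-Qp_{(j)}-Mz$. Set $z_j\leftarrow z$ and $x\leftarrow z$, keeping this $v$ and the function value $r$.
12. **end for**
13. **return** $[z_1\ \cdots\ z_{n_p}]P^{-1}$.

---

**Theorem 3.5.** *Let $x^0$ be a strongly regular solution of (1) at $p^0$, and let $M+M^{\mathrm T}\succeq0$.*

*(a) For arbitrary real data, Algorithm 1 terminates and returns $J_{\mathrm L}\tilde x(p^0;P)\in\partial_{\mathrm B}\tilde x(p^0)$.*

*(b) Let $\nu$ bound $n$, $n_p$, $N$ and the number of equations in $\mathcal R$. If the input is algebraic of size at most $L$, then the numbers of arithmetic operations and oracle calls are bounded by a polynomial in $\nu$ and $L$. Each call has $\operatorname{poly}(\nu)$ coefficients.*

*(c) Conversely, any oracle call can be answered from one L-derivative of an instance of (1) of polynomial size with $F(p,x)=x-p$, $p^0=x^0=0$ and $P=I$.*

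*Proof.* (a) Suppose that $E$ contains every $a_i$. Solutions of (15) can be multiplied by any scalar at least $1$. So Lemma 3.4 and induction on $\theta$ show that $W=W_\theta$ after $\theta$ has been processed in Line 8. Each recorded column is supported in one block, because $Y_\theta\in\mathbb S$. The pair formed in Line 9 therefore satisfies (9) and passes the test.

Let $\lambda_1(t)\ge\dots\ge\lambda_N(t)$ be the eigenvalues of $C(t)$, and let $\bar a_1\le\dots\le\bar a_N$ be the sorted exponents. By (9) and the min-max principle,

$$\alpha_i(t):=\frac{\log\lambda_i(t)}{2\log t}\to\bar a_i\qquad(t\downarrow0).$$

Since $\bar a_i\in[0,1]$, Line 6 gives

$$|k_i/2^{\ell+1}-\bar a_i|\le|\alpha_i(t)-\bar a_i|+2^{-\ell-1}. \tag{16}$$

Distinct fractions with denominators at most $3^N$ differ by at least $9^{-N}$. Thus round $\ell$ succeeds once the right side of (16) is less than $9^{-N}/2$ for all $i$, and this eventually happens. Any pair accepted earlier is also correct, by Theorem 3.1(b). Theorem 3.2 now proves (a).

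(b) *Cost of one round.* Line 6 is carried out by bisection. Each comparison uses repeated squaring and the inertia of $C(t)-2^{-k}I$, which symmetric Gaussian elimination provides. Line 7 uses continued fractions. Since $|E|\le N+2$, problem (15) has $\operatorname{poly}(\nu)$ coefficients, and Line 8 makes at most $2N+2$ calls. Round $\ell$ therefore costs $\operatorname{poly}(\nu+\ell)$.

Line 1 costs $\operatorname{poly}(\nu)$. The maximal range in Lemma 2.1 is found as in Line 8 from the system $\tau\ge1$, $X\succeq0$, $\mathcal AX+By=\tau b$, and each matrix $R$ takes one call. Later steps increase neither $N$ nor the number of equations.

*Number of rounds.* Let the current centered system have size at most $L'$. With its data as additional free variables, the graph of $\lambda_i$ is defined by a formula of the type in (S3). The formula asserts that there exist a feasible matrix and an orthogonal diagonalization of it, with the prescribed $i$th eigenvalue, such that no feasible matrix has a larger determinant. Semidefiniteness is expressed by the signs of the coefficients of the characteristic polynomial.

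Eliminate the quantifiers and substitute the data. By (S3), (H1) and (H3), the graph is described by polynomials in $(t,\lambda)$ of degree at most $D=2^{\operatorname{poly}(\nu)}$, whose nonzero coefficients $c$ satisfy

$$|\log|c||\le K=2^{L'+\operatorname{poly}(\nu)}.$$

The graph has empty interior, so each of its points is a zero of one of these polynomials that is not identically zero. At such a zero, the two terms of largest absolute value differ by a factor of at most $(D+1)^2$. Hence there are integers $(q_1,q_2)\ne(0,0)$, with $|q_1|,|q_2|\le D$, such that

$$|q_1\log t+q_2\log\lambda_i(t)|\le K':=2K+2\log(D+1).$$

Suppose that $t\le t^*:=\exp(-8D^2K')$. Then $q_2\ne0$, and $\alpha_i(t)$ lies within $K'/(2|\log t|)\le1/(16D^2)$ of a fraction with denominator at most $2D$. Distinct fractions of this kind are at least $1/(4D^2)$ apart. Since $\alpha_i$ is continuous, the fraction is the same throughout $(0,t^*]$, and so it equals $\bar a_i$. Thus

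$$|\alpha_i(t)-\bar a_i|\le\frac{K'}{2|\log t|},\qquad0<t\le t^*.$$

By (16), the loop ends with $\ell\le L'+\operatorname{poly}(\nu)$.

*Growth of the data.* By (H1), appending the result of one arithmetic operation to a list increases its size by $O(1)$. Appending the answer to an oracle call with $\operatorname{poly}(\nu)$ coefficients from a list $\gamma$ increases the size by $\operatorname{poly}(\nu)$. To see this, note that each coordinate of the least-norm solution is defined from the coefficients by a formula of the type in (S3). After elimination and substitution, this formula defines a single real number. That number must be a root of one of the resulting nonzero univariate polynomials. By (H1) and (H2), its degree over $\mathbb Q(\gamma)$ is at most $2^{\operatorname{poly}(\nu)}$, and its height is at most $2^{\operatorname{poly}(\nu)}(2+\max_i\operatorname{ht}\gamma_i)$. There are only $\operatorname{poly}(\nu)$ coordinates.

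The data for stage $j+1$ are obtained from those for stage $j$ through Line 3, Lines 8 and 9 of the last round, and Line 11. These take $\operatorname{poly}(\nu)$ operations and calls. They use neither $t$ nor $C(t)$ as numerical data, since $E$ only specifies which coefficients in (15) are equated. The size therefore grows by an additive $\operatorname{poly}(\nu)$ per stage. So $L'\le L+\operatorname{poly}(\nu)$ at all $n_p$ stages, and (b) follows.

(c) Write the query as $A_0+\sum_i\xi_iA_i\succeq0$. Let $\varphi$ be the indicator function of the cone

$$\mathcal K:=\Big\{(\xi_0,\xi):\xi_0\ge0,\ \xi_0A_0+\sum_i\xi_iA_i\succeq0\Big\}.$$

Then $\tilde x$ is the projection onto $\mathcal K$, which is positively homogeneous. The first column $(\bar\xi_0,\bar\xi)$ of $J_{\mathrm L}\tilde x(0;I)$ is therefore the projection of $(1,0)$. It vanishes exactly when no point of $\mathcal K$ has $\xi_0>0$, that is, when the query is infeasible. Otherwise $\bar\xi_0=\|(\bar\xi_0,\bar\xi)\|^2>0$. Comparison with the points of $\mathcal K$ having first coordinate $\bar\xi_0$ then shows that $\bar\xi/\bar\xi_0$ is the least-norm solution. □

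**Remark 3.6.** The KKT system of an NLP is an instance of (1) in which $\varphi$ imposes nonnegativity of the inequality multipliers. It is strongly regular under linear independence and the strong second-order condition [18]. All blocks are scalar, and the weight $2a_i$ of a multiplier is $0$, $1$ or $2$ according as its constraint is strongly active, weakly active or inactive. Each $\psi_{(j)}$ is the indicator function of a critical cone, and (10) is the KKT system of the $j$th QP in [4]. In general, the subspaces $W_\theta$ take the place of these three index sets.

## 4. Conclusions

Strongly regular problems of the form (1) are closed under differentiation, with no growth in block orders and no regularity assumption on the given representation. This gives a hierarchy of auxiliary problems whose solutions form a B-subdifferential element. When the linearization of $F$ in $x$ is monotone and the data are algebraic, the hierarchy is constructed and solved with polynomially many exact SDP solves.

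The complexity bound counts oracle calls and unit-cost arithmetic. It is not a polynomial bound in the bit model, and Algorithm 1 is not intended as a floating-point method. Theorem 3.1(b) does allow a basis and exponents found by any other means to be certified with two feasibility problems. The representation has also been taken to be independent of the parameter. Parameter-dependent constraints are covered only when they admit a strongly regular reformulation (1), as in Remark 3.6.
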